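# Tensor Rank in Correct-by-Design Control of Stochastic Multi-agent Systems: a Square-Root Law and a Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor methods certify specifications of dynamically decoupled stochastic agents by writing the value function as a sum of rank-one terms. Existing constructions can use exponentially many terms in the horizon $T$. We study how many are necessary, in the worst case over dynamics and decoupled policies. When each agent acts on its own history, every fixed temporal-logic specification has uniform approximations of rank $2^{\tilde O(\sqrt T)}$ at any fixed accuracy, and the square root is optimal. For two agents, and for teams of any size whose labels are combined by conjunction, we classify all regular specifications into four classes. The approximate rank is polynomial, $2^{\tilde\Theta(\sqrt T)}$ or $2^{\Theta(T)}$. If the agents also observe the mode of the minimal automaton, a graph test decides whether these bounds persist or the rank becomes exponential.

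## 1. Introduction

Correct-by-design synthesis computes a controller together with a guaranteed probability of satisfying a specification (Haesaert and Soudjani, 2021). For multi-agent systems, the value function is defined on a state space that is exponential in the number of agents. Wang et al. (2025a) showed that decoupled dynamics and policies give it a Canonical Polyadic Decomposition (CPD), organized as a tree with one rank-one term per accepting path of an automaton. Wang et al. (2025b) carried these tensor trees to continuous-state systems. Later work covers counting logic (Qiu et al., 2026) and robust Markov decision processes (Wang et al., 2026).

In all these methods the cost is proportional to the number of rank-one terms. The available bound on that number counts accepting paths, and is typically exponential in the horizon. It leaves open whether this growth comes from the tree construction or from the specification itself.

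The closest mathematical results are in complexity theory. Tesson and Thérien (2005) classified the classical communication complexity of regular languages when the positions of a word are divided between two parties. Here, instead, every agent supplies part of every letter. Aaronson et al. (2019) proved that star-free languages have quantum query complexity $\tilde O(\sqrt T)$. Query algorithms yield low-rank approximations (Buhrman et al., 1998; Buhrman and de Wolf, 2001), and set disjointness limits how low the rank can be (Razborov, 2003). A similar square root appears in approximate inclusion–exclusion (Linial and Nisan, 1990).

**Contributions.** We bound the rank of the value function of a given decoupled policy, in the worst case over dynamics and policies. In the first three results, each agent acts on its own history.

- Every temporal-logic specification has approximate rank $2^{\tilde O(\sqrt T)}$. For a fixed automaton size and a fixed number of conjunctive guards, the bound is independent of the number of agents (Theorem 1).
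- For two agents, and for teams of any size, every regular specification belongs to one of the four classes in Table 1 (Theorem 2). This is the main result.
- For any number of agents and any regular specification, the exact rank is either polynomial or exponential, and one can decide which (Theorem 3).
- For policies that also observe the mode of the minimal automaton, including those of Wang et al. (2025b), either the same bounds hold or the approximate rank is exponential. A graph condition separates the two cases (Theorem 4).

Theorem 1 alone can be deduced from Aaronson et al. (2019) and Proposition 1 below. The classification needs more. We extend the square-root bound to automata that contain nontrivial groups, under a condition whose failure forces exponential rank. For three or more agents and non-team specifications, we do not obtain a complete classification of approximate rank.

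## 2. Framework and approach

### 2.1 Notations

A real function on $X_1\times\dots\times X_N$ has rank one if it is a product $\prod_i f_i(x_i)$. We write $\operatorname{rank}_\eta F$ for the least number of rank-one functions whose sum is within $\eta$ of $F$ at every point. Thus $\operatorname{rank}_0$ is the CPD rank. It is subadditive, and submultiplicative under pointwise products. The rank of a set is that of its indicator.

Throughout, $T\ge2$, logarithms have base two, and $\tilde O$ hides powers of $\log T$.

### 2.2 System models

There are $N\ge2$ agents. Agent $i$ is a Markov decision process on Borel spaces, with state $\xi_i$ and a measurable labelling map $L^i$ into a finite alphabet $\Sigma_i$. The joint transition kernel is the product of the agents' kernels.

An execution from $\xi[1]=\xi$ generates a word $w=w_1\cdots w_T$ over $\Sigma=\prod_i\Sigma_i$, where $w_t=(L^i(\xi_i[t]))_i$. Its $i$-th component $w^i\in\Sigma_i^T$ is the *track* of agent $i$.

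### 2.3 Specification

A specification is a regular language over $\Sigma$, given by its minimal complete deterministic finite automaton (DFA) $\mathcal A=(Q,q_0,\Sigma,\tau,Q_f)$. The *mode* at time $t$ is $q_t=\tau(q_0,w_1\cdots w_t)$. Reachability corresponds to a single absorbing accepting state.

A specification is *temporal* if its language is star-free. This includes LTL$_f$ formulas and the good prefixes of scLTL formulas (Diekert and Gastin, 2008; De Giacomo and Vardi, 2013).

**Definition 1 (Team specification).** Let $\Lambda\subseteq\{0,1\}^k$ be closed under coordinatewise conjunction $\wedge$, and let $L\subseteq\Lambda^*$ be regular. The team specification for $N$ agents has $\Sigma_i=\Lambda$ and accepts $w$ if $w^1\wedge\dots\wedge w^N\in L$.

A team specification is thus built from statements of the form "all agents satisfy their $j$-th proposition". The agents may have different dynamics and different labelled regions.

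A policy is *local* if each agent chooses its input from its own history. It has *mode feedback* if each agent may also use $q_1,\dots,q_t$ at time $t$. Any randomization is private. The policies of Wang et al. (2025b) are the Markov policies with mode feedback. All our lower bounds use Markov policies. The value function is
$$\mathscr V_T(\xi)=\mathbb P^{\xi}(q_T\in Q_f).$$

### 2.4 Problem statement & Approach

Let $R_\eta(T)$ be the supremum of $\operatorname{rank}_\eta\mathscr V_n$ over all systems, local policies and horizons $n\le T$. Define $R^{\rm mode}_\eta(T)$ in the same way for mode feedback.

***Problem statement:*** *Given a specification, determine the growth of $R_\eta(T)$ and $R_\eta^{\rm mode}(T)$.*

We first remove the dynamics from the problem and define three conditions (P), (B), (W) on the automaton. The failure of each condition gives a lower bound. When they hold, we construct decompositions.

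**Table 1.** The four classes, for $0<\eta\le1/3$.

| Class | Conditions | $R_0(T)$ | $R_\eta(T)$ |
|---|---|---|---|
| I | (W), (P) | $T^{O(1)}$ | $T^{O(1)}$ |
| II | (W), (B), not (P) | $2^{\Theta(T)}$ | $(T/\eta)^{O(1)}$ |
| III | (W), not (B) | $2^{\Theta(T)}$ | between $2^{\Omega(\sqrt T)}$ and $2^{\tilde O(\sqrt T)\log(1/\eta)}$ |
| IV | not (W) | $2^{\Theta(T)}$ | $2^{\Theta(T)}$ |

## 3. Specification tensors and loops

### 3.1 From value functions to words

Let $\Phi_n(w^1,\dots,w^N)\in\{0,1\}$ indicate whether a word of length $n$ is accepted.

**Proposition 1 (Specification tensor).** *For every $\eta\ge0$, $R_\eta(T)=\max_{n\le T}\operatorname{rank}_\eta\Phi_n$.*

*Proof.* We have $\mathscr V_n(\xi)=\mathbb E^\xi\Phi_n(w)$, and taking expectations does not increase a uniform error. Under a local policy the tracks are independent. Hence a term $\prod_if_i(w^i)$ has expectation $\prod_i\mathbb E^{\xi_i}f_i(w^i)$, which has rank one.

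Conversely, let agent $i$ be a cyclic shift register on $\Sigma_i^n$, labelled by its first entry. Then $\mathscr V_n=\Phi_n$. ∎

For a nonempty word $w$, let $h(w)$ be the map $q\mapsto\tau(q,w)$. These maps form a finite semigroup $S$, with $h(ww')=h(w)h(w')$. Let $M=S\cup\{1\}$, where $1$ is a new identity representing the empty word.

A *letter set* is a set $\{\sigma\in\Sigma:h(\sigma)=a\}$. Let $K\ge2$ bound the ranks of all letter sets. If the guards are Boolean combinations of $k\ge1$ conjunctions of local propositions, multilinear expansion allows $K=2^k$, whatever $N$ is.

Let $H_\eta(T)$ be the largest $\operatorname{rank}_\eta$ of a set $\{w\in\Sigma^n:h(w)=a\}$, over $a\in M$ and $n\le T$. Summing over accepting elements, and over sequences of letter images, respectively, gives
$$R_\eta(T)\le|M|\,H_{\eta/|M|}(T),\qquad H_0(T)\le(|M|K)^T.\tag{1}$$
The next lemma gives a converse.

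**Lemma 1 (Contexts).** *There is a constant $c$, depending on the specification, such that the following holds for $\eta\in\{0,1/3\}$. If $\chi:S\to\mathbb C$ satisfies $|\chi|\le1$, then $\chi\circ h$ on $\Sigma^n$ is within $\eta$ of a complex tensor of rank at most $(c+cR_\eta(n+c))^c$. The tensor is real if $\chi$ is real.*

*Proof.* By minimality of $\mathcal A$, there are finitely many pairs of words $(u_j,v_j)$, $1\le j\le k$, such that the acceptance bits of the words $u_jwv_j$ determine $h(w)$. Hence $\chi(h(w))$ is a multilinear polynomial in these bits, which we may take to be bounded by one on $[0,1]^k$. This proves the case $\eta=0$.

For $\eta=1/3$, approximate each bit within $1/3$. Then apply a fixed polynomial that maps $[-\frac13,\frac13]$ into $[0,\frac1{6k}]$ and $[\frac23,\frac43]$ into $[1-\frac1{6k},1]$, which exists by the Weierstrass theorem. The composition has bounded degree and error at most $1/3$. ∎

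### 3.2 Loop graphs

For an idempotent $e\in S$, let $G_e$ be the group of invertible elements of the monoid $eSe$. The *weight* of a word is $g(w)=eh(w)e$. A nonempty word is an *$e$-loop* if $g(w)\in G_e$. Every element of $G_e$ is the weight of some loop. For temporal specifications all groups $G_e$ are trivial (Schützenberger, 1965).

Fix a word $\bar e$ with $h(\bar e)=e$, and put $w*w'=w\bar ew'$. Then
$$g(w*w')=g(w)g(w').$$
A product in a finite monoid is invertible exactly when its factors are. Thus $w*w'$ is a loop exactly when both $w$ and $w'$ are.

A *cut* divides the agents into two groups, and each word into a pair $(x,y)$. The *loop graph* $\Gamma_{e,n}$ is the bipartite graph whose edges are the $e$-loops $(x,y)$ of length $n$.

**Definition 2 (Loop conditions).** A cut satisfies one of the following conditions if the statement holds in every $\Gamma_{e,n}$.

- **(P)** If $(x,y)$ and $(x',y')$ are edges, so is $(x,y')$. That is, the edges form a product set.
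- **(B)** If $(x,y)$, $(x',y)$ and $(x,y')$ are edges, so is $(x',y')$. That is, every component is complete bipartite.
- **(W)** There are $G_e$-valued functions $\alpha,\beta$ such that $g(x,y)=\alpha(x)\beta(y)$ on every edge.

Condition (P) implies (B). Temporal specifications always satisfy (W).

## 4. Lower bounds on the rank

Call an edge *frustrated* if its weight differs from $e$ while its endpoints are joined by a path of edges of weight $e$. The following lemma is proved in the Appendix. It does not require $G_e$ to be commutative.

**Lemma 2 (Splitting of weights).** *If no loop graph has a frustrated edge, then (W) holds.*

We exploit frustrated edges by a spectral argument of the kind used by Krause (1996).

**Lemma 3 (Twisted cycle).** *Let $k\ge2$, and let $C$ be a $k\times k$ matrix supported on a bipartite cycle of length $2k$. Suppose one nonzero entry is $\omega\ne1$, with $|\omega|=1$, and the others are $1$. Then $\|C\|<2$.*

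*Let $F$ have entries of modulus at most one and agree with $\overline{C^{\otimes m}}$ on the support of $C^{\otimes m}$. Then every matrix $B$ within $2/3$ of $F$ entrywise has rank at least $\frac1{25}(2/\|C\|)^{2m}$.*

*Proof.* The two perfect matchings of the cycle give $C=U+V$ with $U,V$ unitary. Since $(U^*V)^k=\omega^{\pm1}I$, the matrix $U^*V$ has no eigenvalue $1$. Hence $\|C\|=\|I+U^*V\|<2$.

If $B$ has rank $r$, its trace norm is at most $\sqrt r$ times its Frobenius norm. Therefore
$$\tfrac13(2k)^m\le\Big|\sum_{x,y}C^{\otimes m}_{xy}B_{xy}\Big|\le\|C\|^m\sqrt r\cdot\tfrac53k^m.\qquad∎$$

We also use the following result (Razborov, 2003; see Sherstov, 2011, for the rank formulation). The disjointness matrix $\mathbf 1[A\cap A'=\emptyset]$, indexed by $A,A'\subseteq\{1,\dots,m\}$, has $\operatorname{rank}_{1/3}\ge2^{\Omega(\sqrt m)}$.

**Proposition 2 (Three obstructions).** *For any cut:*

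1. *if (P) fails, then $R_0(T)\ge2^{\Omega(T)}$;*
2. *if (B) fails, then $R_{1/3}(T)\ge2^{\Omega(\sqrt T)}$;*
3. *if (W) fails, then $R_{1/3}(T)\ge2^{\Omega(T)}$.*

*Proof.* In each case we fix finitely many rows and columns of one loop graph, and consider $*$-products of $m$ words formed from them. These products have length $O(m)$. Matrix rank across a cut is at most CPD rank. By Lemma 1, it therefore suffices to bound the matrix rank of some function of $g$ on these products.

(1) The loop indicator has a triangular $2\times2$ submatrix with unit diagonal. On the products, the loop indicator is its $m$-th Kronecker power, which has rank $2^m$.

(2) The loop indicator has the submatrix $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$. Its $m$-th Kronecker power is the disjointness matrix.

(3) By Lemma 2 there is a frustrated edge. Together with a shortest joining path, it forms a simple cycle with one weight $\gamma\neq e$ and all other weights $e$. Let $\omega$ be a root of unity of the same order as $\gamma$. Put $\chi(\gamma^s)=\omega^{-s}$, and $\chi=0$ elsewhere. Lemma 3 applies to $F=\chi\circ g$ on the products. ∎

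## 5. Low-rank decompositions

We use Green's relations on $M$. Write $a\,\mathcal R\,b$ if $aM=bM$, $a\,\mathcal L\,b$ if $Ma=Mb$, and $a\,\mathcal J\,b$ if $MaM=MbM$. Right multiplication preserves $\mathcal L$, and left multiplication preserves $\mathcal R$. The following facts hold in every finite monoid (Pin, 1986).

- **G1.** If $ab\,\mathcal J\,a$, then $ab\,\mathcal R\,a$. If $ab\,\mathcal J\,b$, then $ab\,\mathcal L\,b$.
- **G2.** If $a\,\mathcal J\,b$, then $a\,\mathcal L\,d\,\mathcal R\,b$ for some $d$.
- **G3.** A $\mathcal J$-class containing $a$, $b$ and $ab$ contains an idempotent.
- **G4.** For an idempotent $e$, the elements of $eMe$ that are $\mathcal J$-equivalent to $e$ are exactly its invertible elements.

List the $\mathcal J$-classes in an order compatible with decreasing ideals $MaM$. Their successive unions form a chain from $\{1\}$ to $M$. Every set $U$ in this chain is *factor-closed*: $ab\in U$ implies $a,b\in U$. Both constructions below proceed by induction along the chain.

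### 5.1 Decompositions of polynomial size

**Lemma 4 (Bridge).** *Let $a,b$ belong to a $\mathcal J$-class $J\subseteq S$ that meets $aMb$. There are an idempotent $e\in J$, nonempty words $z,z'$ and elements $\mu,\nu\in M$ such that, for every word $v$,*
$$ah(v)b=\mu\,g(zvz')\,\nu,\qquad ah(v)b\in J\iff zvz'\text{ is an $e$-loop}.$$

*Proof.* If $amb\in J$, then $am\in J$, so G3 gives an idempotent $e\in J$. By G2, choose $a',b'$ with $a\,\mathcal L\,a'\,\mathcal R\,e$ and $e\,\mathcal L\,b'\,\mathcal R\,b$. Then $ea'=a'$ and $b'e=b'$. Also $a=\mu a'$ and $b=b'\nu$ for some $\mu,\nu$.

Choose $z,z'$ with images $a',b'$. Then $g(zvz')=a'h(v)b'$, which gives the identity. Since $a'\in Ma$ and $b'\in bM$, this element is $\mathcal J$-equivalent to $ah(v)b$. Now apply G4. ∎

Fix one choice of $(e,z,z')$ for each such pair $a,b$. A *bridge set* is a set $\{v\in\Sigma^\ell:g(zvz')=\gamma\}$ with $\gamma\in G_e$.

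Consider one step $U'=U\cup J$ of the chain. Call a word with image in $J$ *left-minimal* if deleting its last letter gives an image in $U$. Define *right-minimal* by deleting the first letter. Every word $w$ with $h(w)\in J$ has exactly one factorization of one of the forms
$$w=uv\ \text{ with }h(v)\in U,\qquad\text{or}\qquad w=uvu'\ \text{ with $u'$ right-minimal},\tag{2}$$
where $u$ is left-minimal. Indeed, $u$ must be the shortest prefix with image outside $U$. If the remainder also has image outside $U$, then $u'$ must be its shortest such suffix.

**Lemma 5 (Normal form).** *There is a constant $c$, depending only on $|Q|$, such that for $n\le T$ each set $\{w\in\Sigma^n:h(w)=m\}$ is a disjoint union of at most $T^c$ sets. Each of these is a concatenation of at most $c$ letter sets and bridge sets.*

*Proof.* The claim is trivial for $m=1$. Suppose it holds on $U$, with at most $A$ pieces of at most $d$ factors each, and let $m\in J$.

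Partition the words with image $m$ by the form of (2) and the lengths of its parts. Refine by the images of the last letter of $u$ and of the rest of $u$, and symmetrically for $u'$. In the first form, refine by $h(v)\in U$. In the second form, refine by the weight in Lemma 4.

Each cell is a concatenation of two sets covered by the induction hypothesis and at most three letter or bridge sets. This gives $O(T^2A^2)$ pieces of at most $2d+3$ factors. The chain has at most $|M|\le|Q|^{|Q|}+1$ steps. ∎

An *equality set* has the form $\{w\in\Sigma^n:\varphi_1(w^1)=\dots=\varphi_N(w^N)\}$. Here the $\varphi_i$ are partial functions, and all the values must be defined. Equality sets are closed under concatenation and under fixing letters. They can be approximated by standard fingerprinting (Kushilevitz and Nisan, 1997).

**Lemma 6 (Fingerprints).** *For $n\ge1$ and $0<\eta<1$, an equality set has $\operatorname{rank}_\eta=O(n\log(2|\Sigma_1|)/\eta^2)$, independently of $N$.*

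*Proof.* Discard the values that $\varphi_1$ does not take. At most $|\Sigma_1|^n$ values remain. Choose $r=O(n\log(2|\Sigma_1|)/\eta)$ random maps $\theta_s$ from these values to a set of size $\lceil2/\eta\rceil$. By the Chernoff and union bounds, there is a choice for which any two distinct values collide under at most $\eta r$ maps. Then
$$\frac1r\sum_{s=1}^r\sum_b\prod_i\mathbf 1[\theta_s(\varphi_i(w^i))=b]$$
equals one on the set and lies in $[0,\eta]$ elsewhere. ∎

**Proposition 3 (Polynomial rank).** *Suppose that, for all $e$ and $n$, the $e$-loops of length $n$ and any given weight form a disjoint union of at most $D$ product sets. Then $H_0(T)\le(DKT)^c$.*

*If they form a disjoint union of at most $D$ equality sets, then $H_\eta(T)\le(DKT|\Sigma_1|/\eta)^c$ for $0<\eta\le1/3$. In both cases $c$ depends only on $|Q|$.*

*Proof.* Bridge sets inherit the hypothesis. The first claim follows by multiplying out the pieces in Lemma 5.

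For the second, multiplying out gives at most $(DT)^{c'}$ terms. Each is the indicator of one equality set times at most $c'$ letter indicators. Apply Lemma 6 with error $\eta/(DT)^{c'}$, and keep the letter indicators exact. ∎

### 5.2 The square-root law

If (B) fails, recognizing a loop already requires superpolynomial rank. The next result assumes only that the weight has low rank on words that are known to be loops.

**Proposition 4 (Square-root bound).** *Suppose that for all $e,n$ there is a function $\tilde g:\Sigma^n\to G_e$ that agrees with $g$ on the $e$-loops and whose level sets have rank at most $K$. Then, for $0<\eta\le1/3$,*
$$\log H_\eta(T)\le c\sqrt T(\log T)^c\log K\,\log(1/\eta),$$
*where $c$ depends only on $|Q|$.*

The proof is in the Appendix. It uses a quantum query algorithm to construct a polynomial. The resulting object is an ordinary real CPD.

**Theorem 1 (Square-root law).** *For every temporal specification, every $N$ and $0<\eta\le1/3$,*
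$$\log R_\eta(T)\le c\sqrt T(\log T)^c\log K\,\log(1/\eta),$$
*where $c$ depends only on $|Q|$. For the rendezvous specification $\Diamond\bigwedge_ip^i$ and every $N\ge2$, we have $R_{1/3}(T)\ge2^{\Omega(\sqrt T)}$.*

*Proof.* The groups $G_e$ are trivial, so Proposition 4 applies with $\tilde g$ constant. Combine it with (1).

For rendezvous, give agents $2,\dots,N$ the same track. Then $1-\Phi_T$ is the disjointness matrix. ∎

**Remark 1 (Comparison with pruning).** A tensor tree writes $\Phi_T$ as a sum of indicators of disjoint product sets, and pruning deletes some of them. For the shift registers of Proposition 1, deleting a nonzero term causes error one. In the worst case, a pruned tree with error below one therefore needs at least $\operatorname{rank}_0\Phi_T$ terms. For rendezvous this is at least $2^T-1$.

## 6. Classification of specifications

For a team specification, conditions (P), (B) and (W) refer to its two-agent version, with the same $\Lambda$ and $L$.

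**Theorem 2 (Four classes).** *Consider a regular specification for two agents, or a team specification for any $N\ge2$.*

1. *The ranks $R_0(T)$ and $R_\eta(T)$ are as given in Table 1.*
2. *For teams, the class and all constants are independent of $N$.*
3. *Temporal specifications never belong to class IV.*
4. *The class is decidable for team specifications and for temporal two-agent specifications.*

*Proof.* Claim 3 holds because temporal specifications satisfy (W). The upper bounds $2^{O(T)}$ follow from (1).

**Two agents.** Proposition 2 gives all the lower bounds, since failure of (B) implies failure of (P).

Suppose (W) holds. The level sets of $\tilde g(x,y)=\alpha(x)\beta(y)$ have rank at most $|M|$. After enlarging $K$, Proposition 4 gives the upper bound for class III.

If (B) also holds, then $(x,y)$ is an edge exactly when $x$ and $y$ lie in the same component. Split the edges of weight $\gamma$ by the value of $\alpha(x)$, which also fixes $\beta(y)$. This gives at most $|M|$ equality sets. Under (P), they are product sets. Proposition 3 gives the upper bounds for classes I and II.

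**Teams.** The conjunction map $\Lambda^N\to\Lambda$ is onto, so $M$ does not depend on $N$. Giving agents $2,\dots,N$ the same track recovers the two-agent tensor. The lower bounds therefore transfer.

By Möbius inversion, every function of $\bigwedge_i\sigma_i$ is a linear combination of the functions $\prod_i\mathbf 1[\sigma_i\ge\lambda]$ with $\lambda\in\Lambda$. Hence we may take $K=\max(2,|\Lambda|)$.

In the two-agent loop graph, the weight of $(x,y)$ depends only on $u=x\wedge y$. Consequently,
$$(x,y)\text{ is an edge}\ \Longrightarrow\ (x,u),\ (u,u),\ (u,x)\text{ are edges of the same weight}.\tag{3}$$

Suppose (W) holds. Then (3) gives $\alpha(x)=\alpha(u)$ and $\beta(x)=\beta(u)$, so $g(x,y)=\alpha(x)\beta(x)$. The weight of an $N$-agent loop is therefore a function of $w^1$ alone. The level sets of this function have rank at most one, and Proposition 4 applies.

Suppose (B) also holds. For a non-isolated left vertex $x$, let $\varphi(x)$ be its component. We claim that
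$$w\text{ is a loop}\iff\varphi(w^1)=\dots=\varphi(w^N).\tag{4}$$
If $w$ is a loop, then every $w^i$ is adjacent to $\bigwedge_jw^j$. This proves one direction.

For the other, let $X$ be the set of left vertices of a component that has edges. By (3), the right copy of each $x'\in X$ lies in the same component. By (B), $(x,x')$ is then an edge for all $x,x'\in X$. Applying (3) again gives $x\wedge x'\in X$. So if all $w^i$ lie in $X$, their conjunction $u$ lies in $X$ and $(u,u)$ is an edge. This proves (4).

Since the weight depends only on $w^1$, the loops of a given weight form one equality set. Under (P), at most one component has edges, so they form a product set. Proposition 3 applies with $D=1$. None of these bounds involves $N$.

**Decidability.** The quadruples $\big(h(x,y),h(x,y'),h(x',y),h(x',y')\big)$ form a subsemigroup of $S^4$. It is generated by the quadruples of length one, so it is computable. Conditions (P) and (B) can be read from it.

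For temporal specifications, (W) is automatic. For teams, the argument above shows that (W) holds exactly when edges with a common left vertex have equal weights. This can also be read from the quadruples. ∎

For exact rank, the team assumption can be dropped.

**Theorem 3 (Exact rank for any number of agents).** *Fix $N$ and a regular specification. If every cut separating one agent from the others satisfies (P) and (W), then $R_0(T)=T^{O(1)}$. Otherwise $R_0(T)=2^{\Theta(T)}$. The alternative is decidable.*

*For a temporal specification in the first case, $R_0(T)\le(KT)^c$, where $c$ depends only on $|Q|$.*

*Proof.* The exponential case follows from Proposition 2 and (1).

In the first case, (P) lets us replace any track of a loop by the corresponding track of another loop of the same length. Hence the loops of each length form a product set.

Let $\alpha_i$ be the function given by (W) for agent $i$. Changing one track at a time shows that the weight depends only on $(\alpha_i(w^i))_i$. Proposition 3 applies with $D=|M|^N$, and with $D=1$ in the temporal case.

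Finally, assume (P). Then (W) is equivalent to
$$g(x',y')=g(x',y)\,g(x,y)^{-1}g(x,y')$$
for all edges $(x,y)$ and $(x',y')$. Necessity follows by substitution, and sufficiency by fixing $(x,y)$. This identity can be checked on the quadruples above. ∎

## 7. Mode feedback and robust guarantees

The mode can carry information from one agent to another. Call agent $j$ *relevant* at $q$ if there are two words of equal length, differing only in track $j$, exactly one of which is accepted from $q$.

**Definition 3 (Signalling).** The DFA *signals* if there are a state $q$, an agent $j$ relevant at $q$, and letters $\sigma,\sigma'$ with $\sigma_j=\sigma'_j$, such that $\tau(q,\sigma)\ne\tau(q,\sigma')$ and $q$ is reachable from both of these states.

Relevance is a reachability question in $Q\times Q$, so signalling can be tested by graph search.

**Theorem 4 (Mode feedback).** *Consider any $N$ and any regular specification.*

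1. *If its minimal DFA signals, then $R^{\rm mode}_\eta(T)=2^{\Theta(T)}$ for $0\le\eta\le1/3$.*
2. *Otherwise, for $0\le\eta\le1/3$ and a constant $c$ depending only on $|Q|$,*
$$R_\eta(T)\le R_\eta^{\rm mode}(T)\le\big(T\,H_{\eta/T^c}(T)\big)^c.$$
*In this case, the rank bounds of Theorems 1–3 also hold for $R^{\rm mode}$.*

*Proof.* Let $P_i(w^i\mid\xi_i,\mathbf q)$ be the law of track $i$ when its policy is supplied with a fixed mode sequence $\mathbf q$. A word $w$ determines its mode sequence $\mathbf q(w)$. Integrating the product kernel over the executions labelled $w$ gives
$$\mathbb P^\xi(w)=\prod_iP_i(w^i\mid\xi_i,\mathbf q(w)).\tag{5}$$
Grouping words by their sequences of letter images yields $R_0^{\rm mode}(T)\le(|M|K)^T$.

**Signalling case.** Let $u,u'$ be words that lead from $q$ to $q$ and begin with $\sigma,\sigma'$, respectively. The blocks $B_0=uu'$ and $B_1=u'u$ have equal length and the same first letter on track $j$. Their first letters lead to different modes. Let $z_0$ lead from $q_0$ to $q$, and let $z,z'$ witness the relevance of $j$.

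Give all agents other than $j$ the same string $a\in\{0,1\}^m$. They generate their tracks of $z_0B_{a_1}\cdots B_{a_m}z$.

Agent $j$ holds $b\in\{0,1\}^m$. In each block it generates the common first letter, reads the corresponding bit of $a$ from the mode, and completes its track. It ends with its track of $z$ or $z'$, chosen so that the word is accepted exactly when $\sum_sa_sb_s$ is odd.

These agents have finite state spaces and Markov policies: agent $j$ uses the mode as its input and stores past inputs in its state. The horizon is $O(m)$, and
$$1-2\mathscr V(a,b)=(-1)^{\sum_sa_sb_s}.$$
Lemma 3, with $k=2$ and $\omega=-1$, gives the exponential lower bound.

**Non-signalling case.** The first inequality holds because local policies are allowed.

If agent $i$ is irrelevant at $q$, it is irrelevant at every successor of $q$. By minimality, the transition from $q$ does not depend on its letter. We may therefore let each agent use a constant input once it becomes irrelevant. This does not change the law of the modes.

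The *skeleton* $\kappa$ of a word records its final mode and the triples $(t,q_{t-1},q_t)$ at which the run changes strongly connected component. There are $T^{O(|Q|)}$ skeletons. The indicator $\Phi_\kappa$ of a skeleton is a product of at most $2|Q|$ conditions $\tau(q,v)=q'$ on fixed intervals $v$. Each condition is a sum of at most $|M|$ indicators of values of $h$.

Given $\kappa$, an agent can reconstruct the modes causally from its own track for as long as it is relevant. Changes of component are listed in $\kappa$. At any other time, the absence of signalling leaves at most one successor within the component that is consistent with the agent's letter. If there is none, the agent keeps its previous estimate.

Supplying these estimates to the given policy defines a local policy $\pi^\kappa$. By (5), the two policies assign the same probability to every word with skeleton $\kappa$. Hence
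$$\mathscr V_n(\xi)=\sum_{\kappa\text{ accepting}}\mathbb E^\xi_{\pi^\kappa}\Phi_\kappa(w).$$
Approximate each indicator of a value of $h$ within $\eta/T^c$, and take expectations as in Proposition 1. For sufficiently large $c$, this gives the second inequality. The last assertion follows because all our upper bounds were proved for $H$. ∎

**Robust correction.** Let the accepting state be absorbing, and let each agent have a $(0,\delta_i)$-simulated abstraction in the sense of Wang et al. (2025b). Put $\delta=1-\prod_i(1-\delta_i)$. Their a-posteriori correction refines an abstract Markov policy with a probability loss of at most $\delta T$. Thus any $\eta$-approximation $\widetilde{\mathscr V}_T$ of the abstract value function certifies
$$\mathbb P(\text{the concrete system satisfies the specification})\ge\widetilde{\mathscr V}_T(\hat\xi)-\eta-\delta T.$$
The correction is applied to the whole sum, so negative CPD coefficients do not amplify the abstraction error.

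## 8. Benchmarking

This section classifies specifications analytically. It reports no numerical experiments.

### 8.1 Standard specifications

In Table 2, superscripts identify agents. The table shows that all four classes occur, both for two agents and for teams.

**Table 2.** Rank growth of some specifications.

| Specification | Reason | Local | Mode feedback |
|---|---|---|---|
| Invariance, $\Box\bigwedge_ip^i$ | one product set | I | I |
| Reach-avoid, $(\neg a^1\wedge\neg b^2)\,\mathsf U\,p^1$ | $T$ product sets | I | I |
| Always: all in $A$ or all in $B$ (disjoint regions) | equality of tracks | II | II |
| Rendezvous, $\Diamond\bigwedge_ip^i$ | Theorem 1 | III | III |
| Parking, $\neg(p^1\wedge b^2)\,\mathsf U\,(p^1\wedge a^2)$ | contains disjointness | III | III |
| An even number of rendezvous | inner product modulo two | IV | IV |
| $\Diamond(p^1\wedge\bigcirc p^1)\wedge\Diamond p^2$ | one product set, but signals | I | IV |

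The first two rows are benchmarks of Wang et al. (2025b). Parking is a benchmark of Wang et al. (2026). It contains disjointness when $a^2$ is kept false until a final letter satisfying $p^1\wedge a^2$.

The automata in the first five rows have no cycles other than self-loops, so they do not signal. In the last row, the mode tells agent 2 whether $p^1$ held at the latest step.

### 8.2 Gaussian agents

The square-root lower bound also holds for stable agents with nondegenerate noise. Take $N=2T$ scalar agents with $\xi^+=0.9\,\xi+\zeta$ and $\zeta\sim\mathcal N(0,1)$. Let $p^i$ be false exactly on $[0.95\rho,1.05\rho]$.

For $1\le s\le T$, start each of agents $s$ and $T+s$ at either $0$ or $0.9^{1-s}\rho$. Its mean then either never enters the interval or enters it exactly at time $s$. The mean always stays at least $0.05\rho$ from the endpoints, and the variance is below $6$.

Take $\rho=C\sqrt{\log T}$ with $C$ large. By a union bound, all labels agree with those of the means with probability at least $0.99$. On these initial states, one minus the rendezvous value function is within $0.01$ of the disjointness matrix. Hence $\operatorname{rank}_{1/4}\mathscr V_T\ge2^{\Omega(\sqrt T)}$. The initial states in this example range over an exponentially long interval.

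## 9. Conclusions

For two agents and for teams of any size, three conditions on the automaton determine the worst-case rank of value functions under local policies. For temporal specifications and any number of agents, approximation reduces the exponential bound to $2^{\tilde O(\sqrt T)}$. Mode feedback preserves these bounds unless the automaton signals.

The bounds are asymptotic, and their constants grow quickly with $|Q|$. They concern the representation of value functions and do not address policy optimization. We leave open the logarithmic gap in class III, the decidability of (W) for general two-agent automata, and the classification of approximate rank for non-team specifications with three or more agents.

## Appendix

### Proof of Lemma 2

Fix $e$. Let $A_1$ consist of those $a\in G_e$ for which some loop graph $\Gamma_{e,n}$ has edges $(x,y)$ and $(x',y)$ of weights $e$ and $a$. Taking $*$-products shows that $A_1$ is closed under multiplication, so it is a subgroup.

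If $(x,y)$ and $(x',y)$ are edges of arbitrary weights $\gamma,\gamma'$, then $\gamma^{-1}\gamma'\in A_1$. To see this, $*$-multiply both on the left by a loop of weight $\gamma^{-1}$. Define $A_2$ in the same way, with $y$ changing.

Take the $*$-product of one witnessing pair for each element of $A_1$, and change only the pair belonging to $a$. This gives loops $s_1(a)$ of weight $a$, for $a\in A_1$, that all have the same $y$-component. Similarly, there are loops $s_2(b)$ of weight $b$, for $b\in A_2$, that all have the same $x$-component.

**The two subgroups commute.** For $a\in A_1$ and $b\in A_2$, consider the four loops
$$s_1(a^i)*s_2(b^j)*s_1(a^{-i})*s_2(b^{-j}),\qquad i,j\in\{0,1\}.$$
Their $x$-components depend only on $i$, and their $y$-components only on $j$. Three have weight $e$ and join the endpoints of the fourth. Since the fourth is not frustrated, $aba^{-1}b^{-1}=e$.

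**Closed walks.** Consider edges $f_0,\dots,f_m$ of $\Gamma_{e,n}$ in which each step changes only $x$ or only $y$. The increment $g(f_{j-1})^{-1}g(f_j)$ lies in $A_1$ in the first case and in $A_2$ in the second. Let $a_j$ and $b_j$ be the ordered products of the increments of the two kinds up to step $j$. By commutation,
$$g(f_j)=g(f_0)a_jb_j.$$

Suppose $f_m=f_0$, so that $a_mb_m=e$. Choose a loop $z$ of weight $g(f_0)^{-1}$, and put
$$\hat f_j=z*f_j*s_2(b_j^{-1})*s_1(a_j^{-1}).$$
Every $\hat f_j$ has weight $e$, and consecutive ones share a vertex. The edge
$$z*f_0*s_2(b_m^{-1})*s_1(e)$$
shares its $y$-component with $\hat f_m$ and its $x$-component with $\hat f_0$. Its weight is $b_m^{-1}$. Since it is not frustrated, $b_m=e$, and hence $a_m=e$.

**Splitting.** Choose a base edge $f_0$ in each component that has edges. For an edge $f$ in that component, take a walk from $f_0$ to $f$, and let $a(f),b(f)$ be its two products. They do not depend on the walk, because one walk followed by the reverse of another is closed.

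A step that changes only $y$ leaves $a$ unchanged, so $a(x,y)$ depends only on $x$. Likewise, $b(x,y)$ depends only on $y$. The base edge is determined by $x$. Thus $\alpha(x)=g(f_0)a(x)$ and $\beta(y)=b(y)$ satisfy (W), with arbitrary values on isolated vertices. ∎

### Proof of Proposition 4

We use two results on quantum query algorithms.

- **Q1** (Beals et al., 2001). The acceptance probability of an algorithm making $D$ queries to a bit string is a real polynomial of degree at most $2D$ in those bits.
- **Q2** (Høyer et al., 2003). If each of $k$ bits can be computed with bounded error in $D$ queries, then their disjunction can be computed with bounded error in $O(\sqrt kD)$ queries.

The induction over the monoid and the search over length scales follow the approach of Aaronson et al. (2019). The weight queries are the additional ingredient that handles groups.

For a word $w$ of length $n\le T$, the algorithm may query the bits
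$$\mathbf 1[h(w_t)=a]\qquad\text{and}\qquad\mathbf 1[\tilde g(zvz')=\gamma].$$
Here $v$ ranges over the intervals of $w$, and $(e,z,z')$ over the fixed bridge data. There are $O(T^2)$ bits. Each has rank at most $K$ as a function of the tracks.

**Claim.** *For every $U$ in the chain of Section 5, there is a bounded-error algorithm $E_U$ that, given an interval $v$, returns $h(v)$ if $h(v)\in U$ and returns $\bot$ otherwise. It uses $\tilde O(\sqrt{|v|})$ queries.*

For $U=\{1\}$, no query is needed. Suppose $E_U$ exists, and let $U'=U\cup J$ be the next set. We repeat each subroutine $O(\log T)$ times, so that all calls within a binary search are correct with high probability. Write $v[s,t]$ for positions $s$ through $t$ of $v$.

**Step 1: deciding whether $h(v)\in U'$.** Fix a position $p<|v|$ and a scale $\ell$. The *left list* consists of $h(v[p,p])$ and those elements $h(v[s,p])$, with $\max(0,p-2\ell)<s<p$, for which

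- $h(v[s+1,p])\in U$, and
- $h(v[s,p])$ is not $\mathcal J$-equivalent to $h(v[s+1,p])$.

As $s$ decreases, the ideal $Mh(v[s,p])M$ can only shrink. The list therefore has at most $|M|$ entries, and their positions can be found by binary search with $E_U$. Each entry is the product of a letter image and a value returned by $E_U$. The cost is $\tilde O(\sqrt\ell)$ queries. Define the *right list* symmetrically, using the intervals $v[p+1,t]$.

The test at $(p,\ell)$ *fires* if some left entry times some right entry lies outside $U'$. Such a product is the image of a factor of $v$. Since $U'$ is factor-closed, no test fires when $h(v)\in U'$.

Conversely, suppose $h(v)\notin U'$, and let $v[s,t]$ be a shortest factor with image outside $U'$. If $s=t$, a search over single letters detects it.

Otherwise write $v[s,t]=\sigma v^\circ\sigma'$. Both $h(\sigma v^\circ)$ and $h(v^\circ\sigma')$ lie in $U'$. If $h(v^\circ)\in J$, then both lie in $J$, and G1 gives $h(\sigma v^\circ)\,\mathcal L\,h(v^\circ)$. Multiplying on the right gives $h(v[s,t])\,\mathcal L\,h(v^\circ\sigma')\in J$, a contradiction. Hence $h(v^\circ)\in U$.

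Choose a power of two $\ell$ with $\ell\le t-s<2\ell$, and a multiple $p$ of $\ell$ in $[s,t-1]$. We show that $h(v[s,p])$ is in the left list. This is immediate if $s=p$.

If $s<p$, then $v[s+1,p]$ is a factor of $v^\circ$, so its image lies in $U$. If this image were $\mathcal J$-equivalent to $h(v[s,p])$, then G1 and right multiplication would give $h(v[s,t])\,\mathcal L\,h(v[s+1,t])\in U'$. This is again a contradiction.

Symmetrically, $h(v[p+1,t])$ is in the right list, so the test fires.

At scale $\ell$ there are at most $|v|/\ell$ multiples to test. By Q2, searching them costs
$$\tilde O\big(\sqrt{|v|/\ell}\cdot\sqrt\ell\big)=\tilde O\big(\sqrt{|v|}\big).$$
There are $O(\log T)$ scales, which completes Step 1.

**Step 2: computing $h(v)$.** If $h(v)\notin U'$, return $\bot$. Otherwise run $E_U$, and return its answer unless that answer is $\bot$.

In the remaining case $h(v)\in J$. Find the factorization (2) by binary search with $E_U$. The images of its minimal parts are obtained from $E_U$ and one letter image each.

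In the first form of (2), $E_U$ also gives the image of the remaining part. In the second form, Lemma 4 shows that the middle part, enclosed by $z$ and $z'$, is a loop. On this word $\tilde g=g$, so a bounded number of weight queries determines $h(v)$. This proves the claim.

**From queries to rank.** The chain has at most $|M|$ steps, and each costs a factor polylogarithmic in $T$. Apply $E_M$ to $w$ and repeat $O(\log(1/\eta))$ times. By Q1, each indicator $\mathbf 1[h(w)=a]$ is within $\eta$ of a polynomial of degree
$$d=\tilde O(\sqrt T)\log(1/\eta)$$
in the $O(T^2)$ query bits. This polynomial has $T^{O(d)}$ monomials, each of rank at most $K^d$. Taking logarithms gives the stated bound. All constants depend only on $|M|$, and hence only on $|Q|$. ∎
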